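# LIMITS OF CONVEX AND QUASICONVEX SET FUNCTIONS ALONG MORRIS SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the upper limits in the definitions of convex and quasiconvex set functions are limits. We consider real-valued functions on the whole σ-algebra of an atomless finite measure space with separable $L_1$. Every convex set function, and every uniformly continuous quasiconvex one, converges along all Morris sequences of weight $1/2$. For every other weight in $(0,1)$ this fails, even for Lipschitz convex set functions. More generally, we characterize the $w^*$-convergent sequences of densities along which the relaxations of all uniformly continuous quasiconvex set functions are continuous. As an application, we compute these relaxations by repeated halving.

*2010 Mathematics Subject Classification.* 26B25, 28A10, 49J45.

*Key words and phrases.* Convex set function, quasiconvex set function, Morris sequence, relaxation.

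## 1. Introduction

A convex combination of two characteristic functions is usually not a characteristic function. Morris [7] therefore defined convexity of a set function $F$ by means of sets $\Gamma_n$ which mix two given sets more and more finely, in the proportions $1-\alpha$ and $\alpha$. These are now called Morris sequences. Convexity is an upper bound for $\limsup F(\Gamma_n)$, and so is quasiconvexity, see [4, 5].

Various results have been built on these definitions. Chou, Hsia and Lee [2] studied epigraphs of convex set functions. Zălinescu [10] pointed out ambiguities in the literature, and derived results on set functions from ordinary convex analysis. Kuroiwa, Lee and Suzuki [3] characterized quasiconvex set functions by their strict level sets and proved surrogate duality, see also [9].

For duality it is enough to have one good mixture of two sets. The definitions, however, concern every mixture, and it is natural to ask how much this implies. *Does $F(\Gamma_n)$ converge?* In other words, does the value of a fine mixture depend only on the proportions, or also on the pattern? For the standard example, a continuous function of finitely many integrals, only the proportions matter. To our knowledge, the general question has not been considered.

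In this paper, we show that the answer depends on $\alpha$. For $\alpha=1/2$, the limit exists for every convex set function on the whole σ-algebra, without any continuity assumption. It also exists for every uniformly continuous quasiconvex set function, and here continuity is not enough. On the other hand, a typical 1-Lipschitz convex set function, in the sense of Baire category, diverges along some Morris sequence for every $\alpha\in(0,1)\setminus\{1/2\}$ and every pair of distinct sets.

Our main theorem explains the role of $1/2$. Let $v_k$ be $[0,1]$-valued functions which $w^*$-converge to $u$. The relaxations of all uniformly continuous quasiconvex set functions are continuous along $\{v_k\}$ if and only if the $L_1$-distance from the reflection $2u-v_k$ to the $[0,1]$-valued functions tends to zero. For characteristic functions $v_k$, this happens exactly when $u$ takes only the values $0$, $1/2$ and $1$.

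Section 2 contains the definitions and basic properties of the relaxation. In Section 3, we prove the convergence theorems and the characterization. In Section 4, we compute the relaxation by repeated halving, apply this to the optimization problem of [3], and show that divergence is typical.

## 2. Preliminaries

Throughout, $(X,\mathcal A,m)$ is an atomless measure space with $0<m(X)<\infty$ and separable $L_1$. We identify sets which differ by a null set. Then $d(\Omega,\Lambda)=m(\Omega\triangle\Lambda)$ is a complete metric on $\mathcal A$. Continuity, uniform continuity and the Lipschitz property of set functions refer to $d$.

We call the elements of
$$K=\{u\in L_\infty\mid 0\le u\le 1\}$$
*densities*. The set $K$ is $w^*$-compact and $w^*$-metrizable, and its $w^*$-topology is the weak topology of $L_1$. By Lyapunov's convexity theorem, the characteristic functions are $w^*$-dense in $K$. We denote $w^*$-convergence by $\rightharpoonup$, and write $\Gamma_n\rightharpoonup u$ for $\chi_{\Gamma_n}\rightharpoonup u$. For $\mathcal S\subset\mathcal A$, $\operatorname{cl}\mathcal S$ is the $w^*$-closure of $\{\chi_\Omega\mid\Omega\in\mathcal S\}$. For fixed $\Gamma\in\mathcal A$, the function
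$$w\mapsto\|w-\chi_\Gamma\|_1=\int_\Gamma(1-w)\,dm+\int_{X\setminus\Gamma}w\,dm \tag{2.1}$$
is $w^*$-continuous on $K$. We fix a sequence of sets $R_n\rightharpoonup 1/2$, and put $t_+=\max\{t,0\}$ and
$$\mu(u)=\min\{u,1-u\},\qquad H=\{u\in K\mid u\in\{0,\tfrac12,1\}\text{ a.e.}\}.$$

Let $\alpha\in[0,1]$ and $\Omega,\Lambda\in\mathcal A$. A *Morris sequence associated with* $(\alpha,\Omega,\Lambda)$ is a sequence $\{\Gamma_n\}$ such that
$$\Omega\cap\Lambda\subset\Gamma_n\subset\Omega\cup\Lambda,\qquad \Gamma_n\rightharpoonup(1-\alpha)\chi_\Omega+\alpha\chi_\Lambda .$$
If only the second condition holds, then
$$\Gamma_n'=(\Gamma_n\cup(\Omega\cap\Lambda))\cap(\Omega\cup\Lambda)\ \text{ is a Morris sequence, and }\ d(\Gamma_n,\Gamma_n')\to0. \tag{2.2}$$
In particular, Morris sequences exist.

**Definition 2.1.** [3, 5, 7] A subfamily $\mathcal S\subset\mathcal A$ is *convex* if every Morris sequence associated with a triple in $[0,1]\times\mathcal S\times\mathcal S$ eventually lies in $\mathcal S$. A function $F:\mathcal A\to\mathbb R$ is *convex* if
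$$\limsup_{n\to\infty}F(\Gamma_n)\le(1-\alpha)F(\Omega)+\alpha F(\Lambda)$$
for every $(\alpha,\Omega,\Lambda)$ and every associated Morris sequence. It is *quasiconvex* if this holds with $\max\{F(\Omega),F(\Lambda)\}$ on the right-hand side.

If $F$ is quasiconvex, then each strict level set $L(F,<,\beta)=\{\Omega\mid F(\Omega)<\beta\}$ is convex. This follows from the definition, and is one half of [3, Theorem 2.6].

**Remark 2.2.** In [3], the definitions are stated with subsequences. This is equivalent, since a subsequence of a Morris sequence is a Morris sequence. Also, the inclusion $\Gamma_n\subset\Omega\cup\Lambda$ is not written there. Omitting it can only reduce the classes of convex and quasiconvex set functions, and by (2.2) it makes no difference for uniformly continuous ones. In Theorem 3.1, where no continuity is assumed, the conclusion concerns Morris sequences as defined above.

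Let $F:\mathcal A\to\mathbb R$ be uniformly continuous. Since $m$ is finite and atomless, $F$ is bounded. Put
$$\omega(t)=\sup\{|F(\Omega)-F(\Lambda)|\mid d(\Omega,\Lambda)\le t\},$$
so that $\omega(t)\to0$ as $t\to0$. For $u\in K$, define
$$\underline F(u)=\inf_{\Gamma_n\rightharpoonup u}\liminf_{n\to\infty}F(\Gamma_n),\qquad \overline F(u)=\sup_{\Gamma_n\rightharpoonup u}\limsup_{n\to\infty}F(\Gamma_n).$$
We call $\underline F$ the *relaxation* of $F$. By a diagonal argument, each of the two values is the limit of $F(\Gamma_n)$ for some $\Gamma_n\rightharpoonup u$. Moreover, $\underline F$ is $w^*$-lower semicontinuous and $\overline F$ is $w^*$-upper semicontinuous. By (2.1), $\underline F(\chi_\Omega)=\overline F(\chi_\Omega)=F(\Omega)$.

The following lemma is elementary. For the passage from convex set functions to convex functions on $K$, compare [2, 10].

**Lemma 2.3.** *Let $F:\mathcal A\to\mathbb R$ be uniformly continuous.*

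(i) *If $u,v\in K$ and $\|u-v\|_1<t$, then $|\underline F(u)-\underline F(v)|\le\omega(t)$ and $|\overline F(u)-\overline F(v)|\le\omega(t)$.*

(ii) *If $F$ is quasiconvex, then $\overline F((1-\alpha)\chi_\Omega+\alpha\chi_\Lambda)\le\max\{F(\Omega),F(\Lambda)\}$ for every $(\alpha,\Omega,\Lambda)$, and $\underline F$ is quasiconvex on $K$.*

(iii) *If $F$ is convex, then $\underline F$ is convex on $K$.*

*Proof.* (i) Let $\Gamma_n\rightharpoonup u$. Put $\sigma=(v-u)_+/(1-u)$ and $\sigma'=(u-v)_+/u$, where $0/0=0$, and
$$w_n=(1-\sigma')\chi_{\Gamma_n}+\sigma(1-\chi_{\Gamma_n})\in K.$$
Then $w_n\rightharpoonup v$ and $\|w_n-\chi_{\Gamma_n}\|_1\to\|u-v\|_1$. Approximating each $w_n$ by a set and using (2.1), we obtain $\Lambda_n\rightharpoonup v$ with $d(\Gamma_n,\Lambda_n)\to\|u-v\|_1$. Hence $|F(\Gamma_n)-F(\Lambda_n)|\le\omega(t)$ for large $n$. Since $u$ and $v$ can be exchanged, (i) follows.

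(ii) The inequality follows from (2.2). Given $u,v\in K$, choose $\Omega_n\rightharpoonup u$ and $\Lambda_n\rightharpoonup v$ with $F(\Omega_n)\to\underline F(u)$ and $F(\Lambda_n)\to\underline F(v)$. By lower semicontinuity,
$$\underline F((1-\alpha)u+\alpha v)\le\liminf_{n\to\infty}\underline F((1-\alpha)\chi_{\Omega_n}+\alpha\chi_{\Lambda_n})\le\max\{\underline F(u),\underline F(v)\}.$$
The same argument proves (iii). ∎

## 3. Limits along Morris sequences

We begin with convex set functions. The proof adapts the classical reflection argument for the continuity of a convex function which is locally bounded above. The additional point is that the reflection of a set in a midpoint is again a set.

**Theorem 3.1.** *Let $F:\mathcal A\to\mathbb R$ be convex, and let $\Omega,\Lambda\in\mathcal A$. Then there exists $c\in\mathbb R$ such that $F(\Gamma_n)\to c$ for every Morris sequence $\{\Gamma_n\}$ associated with $(\frac12,\Omega,\Lambda)$.*

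*Proof.* First, we show that $F$ is bounded below. A sequence which converges to $\Gamma$ in $d$ is a Morris sequence associated with $(0,\Gamma,X\setminus\Gamma)$. Hence $F$ is upper semicontinuous. By Baire's theorem, $F\ge -k$ on some ball with center $\Gamma_0$ and radius $r>0$, for some $k\in\mathbb N$. Fix $\alpha\in(0,1)$ with $\alpha m(X)<r$. For each $\Gamma\in\mathcal A$, a Morris sequence associated with $(\alpha,\Gamma_0,\Gamma)$ eventually lies in this ball by (2.1). Thus $-k\le(1-\alpha)F(\Gamma_0)+\alpha F(\Gamma)$, which is a lower bound for $F(\Gamma)$.

Let $c$ be the supremum of $\limsup F(\Gamma_n)$ over all Morris sequences associated with $(\frac12,\Omega,\Lambda)$. It is finite, since $F$ is convex and bounded below. For $\Omega\cap\Lambda\subset\Gamma\subset\Omega\cup\Lambda$, put $\Gamma^*=\Gamma\triangle(\Omega\triangle\Lambda)$. Then $\chi_\Gamma+\chi_{\Gamma^*}=\chi_\Omega+\chi_\Lambda$, so $(\frac12,\Gamma,\Gamma^*)$ and $(\frac12,\Omega,\Lambda)$ have the same Morris sequences. By convexity,
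$$2c\le F(\Gamma)+F(\Gamma^*).$$
If $\{\Gamma_n\}$ is one of these Morris sequences, then so is $\{\Gamma_n^*\}$. Therefore
$$\liminf_{n\to\infty}F(\Gamma_n)\ge 2c-\limsup_{n\to\infty}F(\Gamma_n^*)\ge c.\qquad ∎$$

For a quasiconvex $F$, the same argument gives only $c\le\max\{F(\Gamma),F(\Gamma^*)\}$. To use this, we need a set and its reflection which both have small values. The next lemma provides them approximately: a convex subfamily contains pairs of sets which differ as much as their limiting density allows.

**Lemma 3.2.** *Let $\mathcal S$ be a convex subfamily of $\mathcal A$, and $u\in\operatorname{cl}\mathcal S$. Then there exist $A_n,B_n\in\mathcal S$ such that $h_n=\frac12(\chi_{A_n}+\chi_{B_n})$ satisfies*
$$h_n\rightharpoonup u\quad\text{and}\quad\mu(h_n)\rightharpoonup\mu(u).$$

*Proof.* Let $\mathcal M=\{\frac12(\chi_A+\chi_B)\mid A,B\in\mathcal S\}$. Let $C$ be the closure of $\{(h,\|2h-1\|_1)\mid h\in\mathcal M\}$ in $K\times\mathbb R$, where $K$ has the $w^*$-topology. We show that
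$$\Big(\frac{h+h'}2,\ \|h+h'-1\|_1\Big)\in C\qquad\text{for all }h,h'\in\mathcal M. \tag{3.1}$$

Write $h=\frac12(\chi_A+\chi_B)$ and $h'=\frac12(\chi_{A'}+\chi_{B'})$ with $A,B,A',B'\in\mathcal S$. Put $a=\frac12(\chi_A+\chi_{A'})$, $b=\frac12(\chi_B+\chi_{B'})$, and
$$U_j=(A\cap A')\cup((A\triangle A')\cap R_j),\qquad V_j=(B\cap B')\cup((B\triangle B')\setminus R_j).$$
These are Morris sequences associated with $(\frac12,A,A')$ and $(\frac12,B,B')$. Hence they eventually lie in $\mathcal S$, and $\chi_{U_j}+\chi_{V_j}\rightharpoonup a+b=h+h'$.

Where $a$ and $b$ are both integers or both equal to $1/2$, we have $|\chi_{U_j}+\chi_{V_j}-1|=|a+b-1|$. On each of the four remaining level sets of $(a,b)$, the left-hand side is $\chi_{R_j}$ or $1-\chi_{R_j}$, and the right-hand side is $1/2$. Thus $\|\chi_{U_j}+\chi_{V_j}-1\|_1\to\|h+h'-1\|_1$, and (3.1) holds.

The set $C$ is compact and contains $(u,m(X))$. Let $\delta$ be the least number with $(u,\delta)\in C$. Choose $h_n\in\mathcal M$ with $h_n\rightharpoonup u$ and $\|2h_n-1\|_1\to\delta$. Put $P_n=\{h_n=1\}$ and $Q_n=\{h_n=0\}$, so that $2h_n-1=\chi_{P_n}-\chi_{Q_n}$. Passing to a subsequence, we assume that $P_n\rightharpoonup p$ and $Q_n\rightharpoonup q$. Then $p-q=2u-1$, and
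$$\|h_n+h_k-1\|_1=\frac{\|2h_n-1\|_1+\|2h_k-1\|_1}2-m(P_n\cap Q_k)-m(Q_n\cap P_k).$$
Apply (3.1) to $h_n$ and $h_k$. Letting $k\to\infty$ and then $n\to\infty$, we obtain
$$\Big(u,\ \delta-2\int pq\,dm\Big)\in C.$$
By the minimality of $\delta$, $pq=0$ a.e. Hence $p+q=|2u-1|$, and
$$\mu(h_n)=\tfrac12(1-\chi_{P_n}-\chi_{Q_n})\rightharpoonup\tfrac12(1-|2u-1|)=\mu(u).\qquad ∎$$

For $u,v\in K$, let $e(u,v)$ be the $L_1$-distance from $2u-v$ to $K$. Considering the cases $u\le1/2$ and $u>1/2$ pointwise, we see that
$$e(u,v)=\int\big[(v-2u)_++(2u-1-v)_+\big]\,dm=\int\big(|v-u|-\mu(u)\big)_+\,dm. \tag{3.2}$$

We now prove the main theorem.

**Theorem 3.3.** *Let $u,v_k\in K$ and $v_k\rightharpoonup u$. Then the following statements are equivalent:*

(i) $e(u,v_k)\to0$;

(ii) *$\underline F(v_k)\to\underline F(u)$ for every uniformly continuous quasiconvex $F:\mathcal A\to\mathbb R$;*

(iii) *$\underline F(v_k)\to\underline F(u)$ for every Lipschitz convex $F:\mathcal A\to\mathbb R$.*

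*Proof.* We show that (i) implies (ii). By (3.2), projecting $v_k$ pointwise onto $[u-\mu(u),u+\mu(u)]$ changes it by $e(u,v_k)$ in the $L_1$-norm. Hence, by Lemma 2.3 (i), we may assume that
$$v_k=u+\mu(u)s_k,\qquad |s_k|\le1,\qquad s_k=0\ \text{ on }\{\mu(u)=0\}.$$
Every $w^*$-cluster point $s$ of $\{s_k\}$ satisfies $\mu(u)s=0$ and vanishes on $\{\mu(u)=0\}$. Therefore $s_k\rightharpoonup0$.

Let $\beta>\underline F(u)$ and $\varepsilon>0$. The subfamily $\mathcal S=L(F,<,\beta)$ is convex, and $u\in\operatorname{cl}\mathcal S$. Let $h_n$ be given by Lemma 3.2. By Lemma 2.3 (ii), $\overline F(h_n)<\beta$ for each $n$. Since $(h_n,\mu(h_n))$ converges weakly to $(u,\mu(u))$ in $L_1\times L_1$, Mazur's theorem gives $\lambda_1,\dots,\lambda_N\ge0$ with sum $1$ such that
$$\Big\|u-\sum_{i=1}^N\lambda_ih_i\Big\|_1+\Big\|\mu(u)-\sum_{i=1}^N\lambda_i\mu(h_i)\Big\|_1<\varepsilon .$$
Put $w_{i,k}=h_i+\mu(h_i)s_k\in K$. Then $w_{i,k}\rightharpoonup h_i$ as $k\to\infty$. Since $\overline F$ is $w^*$-upper semicontinuous,
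$$\underline F(w_{i,k})\le\overline F(w_{i,k})<\beta\qquad(i=1,\dots,N)$$
for all large $k$. The quasiconvexity of $\underline F$ gives $\underline F(\sum_i\lambda_iw_{i,k})<\beta$. Also, $\|v_k-\sum_i\lambda_iw_{i,k}\|_1<\varepsilon$. Hence
$$\limsup_{k\to\infty}\underline F(v_k)\le\beta+\omega(\varepsilon).$$
Letting $\varepsilon\to0$ and $\beta\to\underline F(u)$, and using lower semicontinuity, we obtain (ii).

Clearly (ii) implies (iii).

Next, assume that (i) fails. We construct a function which violates (iii). Passing to complements of sets preserves Lipschitz convex set functions and replaces $(u,v_k)$ by $(1-u,1-v_k)$. This exchanges the two terms of the first integral in (3.2). Thus, after taking a subsequence, we may assume that
$$\int(v_k-2u)_+\,dm\to2c>0,\qquad E_k:=\{v_k>2u\}\rightharpoonup\theta\in K.$$
Define $w^*$-continuous linear functions by
$$a_k(w)=\int(\chi_{E_k}-2\theta)\,w\,dm .$$
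Then
$$a_k(v_k)=\int(v_k-2u)_+\,dm+2\int_{E_k}u\,dm-2\int\theta v_k\,dm\to2c,$$
while $a_k(w)\to-\int\theta w\,dm\le0$ for each fixed $w\in K$.

We choose indices $k_j$ and sets $\Lambda_j$ inductively. First, take $k_j>k_{j-1}$ such that $a_{k_j}(u)<c$ and $a_{k_j}(\chi_{\Lambda_i})<c$ for $i<j$. Then take $\Lambda_j$ within $1/j$ of $u$, in a fixed metric for the $w^*$-topology, such that $a_{k_i}(\chi_{\Lambda_j})<c$ for $i\le j$. After relabeling the subsequence, we have
$$\Lambda_j\rightharpoonup u,\qquad a_k(\chi_{\Lambda_j})<c\quad\text{for all }j,k. \tag{3.3}$$
For $w\in K$ and $\Gamma\in\mathcal A$, let
$$f(w)=\sup_k\,(a_k(w)-c)_+,\qquad g(w)=\frac{2m(X)}{c^2}\Big(\int\theta w\,dm\Big)^2,\qquad F(\Gamma)=f(\chi_\Gamma)+g(\chi_\Gamma).$$
The functions $f$ and $g$ are convex, and Lipschitz on $K$ in the $L_1$-norm. Moreover, $f$ is $w^*$-lower semicontinuous and $g$ is $w^*$-continuous. Hence $F$ is Lipschitz and $\underline F\ge f+g$. Together with (3.3), this gives
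$$\liminf_{k\to\infty}\underline F(v_k)\ge c+g(u),\qquad \underline F(u)\le\lim_{j\to\infty}F(\Lambda_j)=g(u).$$

It remains to show that $F$ is convex. Let $\Gamma_n\rightharpoonup w=(1-\alpha)\chi_\Omega+\alpha\chi_\Lambda$. Exchanging $\Omega$ and $\Lambda$ if necessary, we assume that $\alpha\le1/2$. Put
$$\psi=\int\big(\min\{\theta,w\}-2\theta w\big)\,dm .$$
We claim that
$$\limsup_{n\to\infty}f(\chi_{\Gamma_n})\le\max\{f(w),\ \psi-c\}. \tag{3.4}$$
Indeed, choose $k(n)$ with $f(\chi_{\Gamma_n})\le(a_{k(n)}(\chi_{\Gamma_n})-c)_++1/n$. Along a subsequence on which $k(n)$ is constant, the upper limit is at most $f(w)$. Along a subsequence on which $k(n)\to\infty$,
$$m(E_{k(n)}\cap\Gamma_n)\le m(E_{k(n)}\cap\{\theta\le w\})+m(\Gamma_n\cap\{\theta>w\})\to\int\min\{\theta,w\}\,dm,$$
so the upper limit is at most $(\psi-c)_+$. Every subsequence has a further subsequence of one of these two types, and $f\ge0$. This proves (3.4).

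If $\psi-c\le f(w)$, then $\limsup F(\Gamma_n)\le f(w)+g(w)$, and the required inequality follows from the convexity of $f+g$.

Otherwise, $\psi>c$. The integrand of $\psi$ satisfies the following bounds:

- outside $\Omega\triangle\Lambda$, it is at most $0$;
- on $\Omega\setminus\Lambda$, it is at most $-(1-2\alpha)\theta$;
- on $\Lambda\setminus\Omega$, it is at most $\min\{\alpha,(1-2\alpha)\theta\}$.

Thus, with $\tau=\int_\Lambda\theta\,dm-\int_\Omega\theta\,dm$,
$$\psi\le\alpha m(X),\qquad c<\psi\le(1-2\alpha)\tau .$$
In particular $\tau>c$, and
$$(1-\alpha)g(\chi_\Omega)+\alpha g(\chi_\Lambda)-g(w)=\frac{2m(X)}{c^2}\,\alpha(1-\alpha)\tau^2\ge\alpha m(X)\ge\psi .$$
By (3.4) and $f\ge0$,
$$\limsup_{n\to\infty}F(\Gamma_n)\le g(w)+\psi\le(1-\alpha)F(\Omega)+\alpha F(\Lambda).$$
Hence $F$ is convex, and (iii) fails. ∎

**Corollary 3.4.** *Let $u\in K$ and $\Gamma_n\rightharpoonup u$.*

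(i) *If $u\in H$, then $F(\Gamma_n)\to\underline F(u)$ for every uniformly continuous quasiconvex $F:\mathcal A\to\mathbb R$. In particular, such functions converge along all Morris sequences of weight $1/2$.*

(ii) *If $u\notin H$, then there exists a Lipschitz convex $F:\mathcal A\to\mathbb R$ such that $\limsup F(\Gamma_n)>\underline F(u)$.*

*Proof.* We have
$$e(u,\chi_{\Gamma_n})=\int_{\Gamma_n}(1-2u)_+\,dm+\int_{X\setminus\Gamma_n}(2u-1)_+\,dm\to\int\mu(u)\,|1-2u|\,dm .$$
The limit is zero if and only if $u\in H$. Apply Theorem 3.3. ∎

The following example shows that uniform continuity cannot be weakened to continuity in Corollary 3.4 (i).

**Example 3.5.** Let $\{y_i\}$ be dense in the unit ball of $L_1$, and put
$$\rho(w)=\sum_{i=1}^\infty2^{-i}\Big(\int y_i\,(w-\tfrac12)\,dm\Big)^2,\qquad \ell(w)=\int(w-\tfrac12)\,dm .$$
The function $\rho$ is convex and $w^*$-continuous on $K$, and vanishes only at the constant $1/2$. Hence $\varphi=\rho/\max\{\rho,\ell\}$ is $w^*$-continuous on $K\setminus\{1/2\}$, with values in $(0,1]$. So $F(\Gamma)=\varphi(\chi_\Gamma)$ is continuous. For $0<\beta\le1$, the set $\{\varphi<\beta\}=\{\rho-\beta\ell<0\}$ is convex and $w^*$-open in $K$. Therefore $F$ is quasiconvex.

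As $t\downarrow0$, we have $\varphi(\frac12+t)\to0$ and $\varphi(\frac12-t)=1$. Approximating these constants alternately by sets, we obtain $\Gamma_n\rightharpoonup1/2$ such that $F(\Gamma_n)$ has both $0$ and $1$ as cluster points. This is a Morris sequence associated with $(\frac12,\emptyset,X)$.

## 4. Relaxation by repeated halving

By Corollary 3.4 (ii), if $u\notin H$, then no single sequence $\Gamma_n\rightharpoonup u$ computes $\underline F(u)$ for all Lipschitz convex $F$. In this section, we show that mixing on several scales does compute it. The construction is reminiscent of sequential lamination in homogenization [1], and of rounding one binary digit at a time in discrepancy theory [6].

For $n\in\mathbb N$ and $v\in K$, define
$$T_nv=v+\mu(v)(2\chi_{R_n}-1)=\begin{cases}\min\{2v,1\}&\text{on }R_n,\\ \max\{2v-1,0\}&\text{on }X\setminus R_n.\end{cases}$$
Let $K_j$ be the set of densities with values in $2^{-j}\mathbb Z$. For $j\ge1$, $T_n$ maps $K_j$ into $K_{j-1}$. Hence, for $u\in K_j$, the function $T_{n_j}\cdots T_{n_1}u$ is the characteristic function of a set $\Gamma(u;n_1,\dots,n_j)$. For example,
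$$\Gamma(\tfrac14;n_1,n_2)=R_{n_1}\cap R_{n_2}.$$
These sets do not depend on any set function. The union of the $K_j$ is norm dense in $K$, so by Lemma 2.3 (i) the next formula determines the relaxation.

**Theorem 4.1.** (i) *Let $F:\mathcal A\to\mathbb R$ be uniformly continuous and quasiconvex, $j\ge1$, and $u\in K_j$. Then all of the following limits exist, and*
$$\underline F(u)=\lim_{n_1\to\infty}\cdots\lim_{n_j\to\infty}F(\Gamma(u;n_1,\dots,n_j)).$$

(ii) *Let $F_1,F_2,\dots$ be uniformly continuous quasiconvex functions on $\mathcal A$, and $u\in K$. Then there exist $\Gamma_j\rightharpoonup u$ such that $F_i(\Gamma_j)\to\underline{F_i}(u)$ for every $i$.*

*Proof.* For each $v\in K$, we have $T_nv\rightharpoonup v$ and $|T_nv-v|=\mu(v)$. Thus $e(v,T_nv)=0$ by (3.2), and Theorem 3.3 gives $\underline F(T_nv)\to\underline F(v)$. Applying this $j$ times, starting with the innermost limit, we obtain (i).

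For (ii), put $u_j=2^{-j}\lfloor2^ju\rfloor\in K_j$. Choose $n_1,\dots,n_j$ successively, so large that each of the $j$ steps from $u_j$ to $\Gamma_j=\Gamma(u_j;n_1,\dots,n_j)$ has the following two properties. It moves the density by less than $j^{-2}$ in a fixed metric for the $w^*$-topology, and it changes each of $\underline{F_1},\dots,\underline{F_j}$ by less than $j^{-2}$. Since $\|u_j-u\|_1\to0$, Lemma 2.3 (i) gives the conclusion. ∎

We apply this to the problem studied in [3]:
$$\text{(P)}\qquad\text{minimize }F(\Omega)\quad\text{subject to }G_i(\Omega)\le0,\ i=1,\dots,r.$$

**Corollary 4.2.** *Let $F,G_1,\dots,G_r:\mathcal A\to\mathbb R$ be uniformly continuous, with $F$ quasiconvex and each $G_i$ convex. Assume that some $\Omega_1\in\mathcal A$ satisfies $G_i(\Omega_1)<0$ for all $i$. Then*
$$\inf\mathrm{(P)}=\min\{\underline F(u)\mid u\in K,\ \underline{G_i}(u)\le0,\ i=1,\dots,r\}.$$
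*Moreover, every minimizer of the right-hand side is the $w^*$-limit of a minimizing sequence of feasible sets for* (P).

*Proof.* By compactness and lower semicontinuity, the right-hand side has a minimizer $u$, and $\underline F(u)\le\inf\mathrm{(P)}$. For $t\in(0,1)$, put $u_t=(1-t)u+t\chi_{\Omega_1}$. By Lemma 2.3 (iii), $\underline{G_i}(u_t)\le tG_i(\Omega_1)<0$. Theorem 4.1 (ii) gives eventually feasible sets which $w^*$-converge to $u_t$, and along which $F$ tends to $\underline F(u_t)$. By Lemma 2.3 (i), $\underline F(u_t)\to\underline F(u)$ as $t\to0$. A diagonal argument proves both assertions. ∎

Under these assumptions, [3, Theorem 3.1] shows that this value is also the value of the surrogate dual problem.

Finally, we show that one function can diverge at all densities outside $H$. Let $\mathcal L$ be the set of 1-Lipschitz convex functions on $\mathcal A$. Convexity is preserved by sums, nonnegative multiples and uniform limits. In particular, $\mathcal L$ is complete for the supremum metric.

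**Theorem 4.3.** *The functions $F\in\mathcal L$ such that*
$$\{u\in K\mid\underline F(u)=\overline F(u)\}=H$$
*form a residual, and hence dense, subset of $\mathcal L$. For each such $F$, each $\alpha\in(0,1)\setminus\{1/2\}$, and each pair $\Omega\neq\Lambda$, there exists a Morris sequence associated with $(\alpha,\Omega,\Lambda)$ along which $F$ does not converge.*

*Proof.* Put $o_F=\overline F-\underline F$. By Corollary 3.4 (i), $o_F=0$ on $H$ for every $F\in\mathcal L$.

Let $F$ and $G$ be Lipschitz and convex. By Theorem 4.1 (ii), $\underline{F+G}\le\underline F+\underline G$. By the definitions, $\overline{F+G}\ge\overline F+\underline G$. Hence
$$o_{F+G}\ge o_F. \tag{4.1}$$

By Lemma 2.3 (i), each set $\{o_F>0\}$ is open in the separable metric space $(K,\|\cdot\|_1)$. By Corollary 3.4 (ii), these sets cover $K\setminus H$, so countably many of them do. After scaling, we obtain $F_i\in\mathcal L$ with $|F_i|\le1$ and
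$$\bigcup_{i\ge1}\{o_{F_i}>0\}=K\setminus H.$$
Let $F_0=\sum_{i\ge1}2^{-i}F_i\in\mathcal L$. By (4.1), $o_{F_0}\ge2^{-i}o_{F_i}$ for each $i$. Hence $o_{F_0}>0$ on $K\setminus H$.

Put $Z_j=\{o_{F_0}\ge1/j\}$ and $\mathcal O_j=\{F\in\mathcal L\mid\inf_{Z_j}o_F>0\}$. The set $\mathcal O_j$ is open, since $|o_F-o_G|\le2\sup_{\mathcal A}|F-G|$. It is dense, since by (4.1) it contains $(1-t)F+tF_0$ for all $F\in\mathcal L$ and $t\in(0,1)$. Every $F\in\bigcap_j\mathcal O_j$ satisfies $o_F>0$ on $K\setminus H$. This proves the first assertion.

If $\alpha\in(0,1)\setminus\{1/2\}$ and $\Omega\ne\Lambda$, then $w=(1-\alpha)\chi_\Omega+\alpha\chi_\Lambda\notin H$. Interlace two sequences which realize $\underline F(w)$ and $\overline F(w)$, and apply (2.2). ∎

**Remark 4.4.** The standard convex set functions have the form
$$F(\Omega)=\phi\Big(\int_\Omega y_1\,dm,\dots,\int_\Omega y_n\,dm\Big),$$
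where $\phi:\mathbb R^n\to\mathbb R$ is convex and $y_i\in L_1$, see [7] and [3, Example 2.5]. Since $\phi$ is continuous [8], they satisfy $\underline F=\overline F$ on all of $K$, and so do their uniform limits. By Theorem 4.3, a typical element of $\mathcal L$ is therefore not a uniform limit of such examples. It would be interesting to know at which densities the convergence in Theorem 3.1 is forced if Morris's inequality is assumed for mixtures of $k\ge3$ sets.
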